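\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks[1]
\def\E{{\mathbb E}}
\def\Var{{\mathrm{Var}}}
\def\C{{\mathrm C}}
\def\Cut{{\mathrm{Cut}}}

\begin{document}
\title{\huge Moving Cuts and Random-Matrix Laws for the Second-Order Rates of AWGN Energy-Harvesting Networks with Long Energy Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exact second-order coding rates for acyclic networks of non-interfering additive white Gaussian noise (AWGN) links, each powered by its own energy harvester and a battery of capacity~$B$. The harvested energy is bounded, has positive variance, is constant over blocks of $L$ slots, and is independent across blocks and links. The blocklength~$n$ is an end-to-end deadline and the error probability is fixed in $(0,1)$. We assume that $L$ grows like $n^\gamma$ with $1/3<\gamma<1$ and that $B\ge(n/L)^{3/4+\nu}$ for some $\nu>0$.

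For multicast over any fixed network whose batteries are infinite or proportional to~$L$ (the latter requires $\gamma>3/7$), the backoff from capacity is $\sqrt{L/n}$ times a quantile of an explicit Brownian functional. With infinite batteries, the functional is a maximum over the minimum cuts. With finite batteries, it is a maximum over minimum cuts that \emph{move} towards a destination as time passes.

For a line of $K$ identical links, one formula covers all the battery sizes allowed above and all $K$ up to a small power of $n/L$. It interpolates between the largest eigenvalue of a $K\times K$ matrix from the Gaussian unitary ensemble and the maximum of $K$ independent Gaussians. On long lines with $B$ proportional to~$L$, the normalized backoff grows as $2\sqrt K$ and the Tracy--Widom law replaces the normal approximation. Infinite batteries reduce the growth to $\sqrt{2\ln K}$. A battery of capacity $\theta\sigma\sqrt{nL\ln K}$, where $\sigma^2$ is the variance of the harvest, attains this smaller backoff to leading order if and only if $\theta\ge2-\sqrt2$.
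\end{abstract}

\section{Introduction}
An energy-harvesting (EH) transmitter can spend only the energy that it has already collected and has had room to store. Suppose that it feeds an additive white Gaussian noise (AWGN) link with unit noise variance, has an unlimited battery, and collects $P$ units per slot on average. Then the capacity is~\cite{OU}
\begin{equation}
\C(P)\triangleq\tfrac12\ln(1+P)\qquad\text{nats per slot}.
\end{equation}
Natural energy sources vary slowly compared with the symbol rate. Fong, Tan and \"Ozg\"ur~\cite{FTO} modeled this by holding the harvest constant over blocks of $L$ slots and redrawing it independently for each block. For $L=o(n)$ and an error probability below $1/2$, they showed that the best rate at blocklength~$n$ falls short of $\C(P)$ by a term of order $\sqrt{L/n}$. A coherence time~$L$ thus acts like a reduction of the blocklength to
\begin{equation}
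N\triangleq n/L .
\end{equation}

Harvesting devices are usually deployed in networks, where a message must cross several of them before its deadline. A shortage of energy at one relay delays the data, and a later shortage downstream delays it again. This raises two questions that do not arise on a single link. How do these losses accumulate, and how much storage stops them from accumulating?

We study both questions for acyclic networks of non-interfering links with bounded, independent harvests and batteries of capacity $B\le\infty$. Throughout, $N$ is an integer and, for a fixed $\nu>0$,
\begin{equation}
N^{1/2+\nu}\le L\le N^{1/\nu},\qquad B\ge N^{3/4+\nu}. \label{regime}
\end{equation}
If $L$ grows like $n^\gamma$, this covers $1/3<\gamma<1$ when $B=\infty$, and $3/7<\gamma<1$ when $B$ is proportional to~$L$.

\subsection{Main Contribution}
\noindent\textbf{Case (i): When the network is fixed}
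\begin{enumerate}
\item[1.] Theorem~\ref{thmNet} is a max-flow min-cut theorem that is exact to second order, for batteries that are infinite or proportional to~$L$. With infinite batteries, the ordinary cut-set bound is tight to this order. With finite batteries, one must also consider cuts that advance towards a destination during the transmission.
\item[2.] The converse allows each link to adapt its power to its battery, to the data it holds and to the upstream noise. The main step shows that no power control policy with nearly optimal throughput can change the Gaussian fluctuations of that throughput, and it does so uniformly in the battery size (Lemma~\ref{lemBM}).
\end{enumerate}
\noindent\textbf{Case (ii): When the network is a line of $K$ identical links}
\begin{enumerate}
\item[1.] Theorem~\ref{thmLine} gives the second-order rate for all batteries satisfying~\eqref{regime} and all $K$ up to a small power of~$N$. It is a quantile of a Brownian last-passage time in which each change of link is charged the size of the battery.
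\item[2.] For $B$ proportional to~$L$, this is the law of the largest eigenvalue in the Gaussian unitary ensemble (GUE), and the effective blocklength of a long line is of order $n/(KL)$ (Corollary~\ref{corSmall}). For infinite batteries it is of order $n/(L\ln K)$. Corollary~\ref{corLarge} finds the exact battery threshold for the latter behavior and an infinite sequence of transitions below it.
\end{enumerate}

\subsection{Related Work}
For a single EH link, upper and lower bounds on the second-order term appear in \cite{FTO,SS,FYY}. They agree in order but not in the constant. Shaviv and \"Ozg\"ur~\cite{SO} approximated the first-order term for block arrivals and a finite battery. For EH relays, offline throughput was optimized in~\cite{GD}, and particular protocols were analyzed at finite blocklength in~\cite{Hag}. We know of no published exact second-order rate for a relay network of EH links.

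The link between tandem systems and random matrices comes from queueing theory. Glynn and Whitt~\cite{GW} showed that $K$ queues in series with independent service times are governed by the variable $\Lambda_{K,0}$ of~\eqref{defLine}. Baryshnikov~\cite{Bar} and Gravner, Tracy and Widom~\cite{GTW} identified its law, and growing $K$ was handled by Brownian coupling in \cite{BM,BS}. Tandem queues and last-passage times have been applied to erasure lines in \cite{DDHE,CW}. In those works the service process is given. Here a code chooses it, subject to a battery and a concave rate function, and the optimum is taken over all codes.

Several of our tools are also known. We use the change of output measure of~\cite{PPV}, the random hashing of~\cite{ACLY}, and random tree codes with sliding-window decoding. The battery acts like the token bucket of~\cite{Cruz}. Switching between two power levels according to the stored energy was studied for a single node in~\cite{SK}.

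\subsection{Paper Outline}
Section~\ref{secModel} defines the model and Section~\ref{secMain} states the results. Section~\ref{secProof} deduces both theorems from an achievability lemma, a converse lemma and a lemma on power control. These are proved in Sections~\ref{secAch}, \ref{secConv} and~\ref{secControl}. Section~\ref{secEnd} lists what remains open. The appendices contain the analysis of a single battery and the proofs of the corollaries.

\subsection{Notation}
Logarithms are natural, and $\Phi$ is the standard normal cumulative distribution function (cdf). For a cdf $F$, we put $F^{-1}(u)\triangleq\inf\{y:F(y)\ge u\}$. We use the convention $0\cdot\infty=0$. Since~\eqref{regime} becomes weaker as $\nu$ decreases, we assume $\nu\le1/160$ and set
\begin{equation}
a\triangleq\nu/15,\qquad \alpha\triangleq3a\le1/800,\qquad b\triangleq B/L .
\end{equation}
The letters $c$ and $c'$ denote positive constants that may change from line to line. They may depend on $\nu$, the error probability and the energy distributions, and also on the network and on $b$ in the setting of Theorem~\ref{thmNet}. For a line they do not depend on $K$ or~$b$. We always take $n$ sufficiently large. An event holds \emph{with high probability} (w.h.p.) if its complement has probability at most $c/N$. Note that $\ln n\le c\ln N$.

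\section{AWGN Energy-Harvesting Network with Block Energy Arrival}\label{secModel}
\subsection{Problem formulation}
The network is a directed acyclic graph with $K$ links. Its nodes are numbered $1,2,\ldots$ so that each link leads from a lower number (its \emph{tail}) to a higher one (its \emph{head}). Node~$1$ is the source and every node can be reached from it, so there are at most $K+1$ nodes. A nonempty set $\mathcal T\not\ni1$ of destinations wants the message.

In slot $i\in\{1,\ldots,n\}$, link~$e$ delivers $Y_{e,i}=X_{e,i}+Z_{e,i}$ to its head, where $Z_{e,i}$ is standard normal. The slots form $N$ blocks of length~$L$. In each slot of block~$\ell$, link~$e$ harvests $E_{e,\ell}\in[0,A]$, where $A$ is a constant. For each~$e$, the $E_{e,\ell}$ are identically distributed with mean $P_e$ and variance $\sigma_e^2>0$. The message, all $Z_{e,i}$ and all $E_{e,\ell}$ are mutually independent. The stored energy starts at $B_{e,0}=0$, and for slot~$i$ in block~$\ell$ it must satisfy
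\begin{equation}
B_{e,i}\triangleq\min\{B_{e,i-1}+E_{e,\ell}-X_{e,i}^2,\;B\}\ge0. \label{battery}
\end{equation}
For one link and $B=\infty$, this is the model of~\cite{FTO}.

The \emph{line} has nodes $1,\ldots,K+1$, a link $k$ from node $k$ to node $k+1$ for each $k\le K$, and $\mathcal T=\{K+1\}$. All its links have the same energy distribution, with mean $P$ and variance~$\sigma^2$.

\subsection{Standard definitions}
\begin{Definition}
In an \emph{$(n,M)$-code}, the message $W$ is uniform on $\{1,\ldots,M\}$. The input $X_{e,i}$ is a function of the harvest of link~$e$ up to slot~$i$, of the outputs received by its tail before slot~$i$, and of $W$ if the tail is the source. The inputs always satisfy~\eqref{battery}. After slot~$n$, each destination estimates $W$ from the outputs it has received. An error occurs if some estimate is wrong. We write $M^*_{n,\varepsilon}$ for the largest $M$ such that some $(n,M)$-code has error probability at most~$\varepsilon$.
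\end{Definition}

\begin{Definition}
A \emph{cut} is a set $S$ of nodes with $1\in S$ and $\mathcal T\not\subseteq S$. The set of links leaving $S$ is $\partial S$. A \emph{moving cut} is a sequence of cuts $S_1\subseteq\cdots\subseteq S_N$. For an array of powers $\mathbf p=(p_{e,\ell})$, let
\begin{equation}
\Cut(\mathbf p)\triangleq\min_{S_1\subseteq\cdots\subseteq S_N}\ \sum_{\ell=1}^N\ \sum_{e\in\partial S_\ell}\C(p_{e,\ell}). \label{defCut}
\end{equation}
\end{Definition}
There are at most $(N+1)^{K+1}$ moving cuts. For each of them and each link~$e$, the blocks $\ell$ with $e\in\partial S_\ell$ form an interval.

\subsection{The constants of a single link}
We drop the index~$e$, write $E$ for a generic harvest, and put $\lambda\triangleq\C'(P)$. For an infinite battery, define
\begin{equation}
g_\infty\triangleq\C(P),\qquad V_\infty\triangleq\lambda^2\sigma^2=\frac{\sigma^2}{4(1+P)^2}.
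\end{equation}
For a finite battery, the corresponding constants come from the Bellman equation of online power control. The next proposition is proved in Appendix~\ref{appBellman}.

\begin{Proposition}\label{propBellman}
Let $0<b<\infty$. There are a number $g_b\ge\E[\C(E)]$ and a concave, continuously differentiable function $h$ on $[0,b]$ with $h(0)=0$ such that
\begin{equation}
g_b+h(x)=\E[v(x+E)],\qquad v(y)\triangleq\max_{0\le z\le\min\{y,b\}}\{\C(y-z)+h(z)\} \label{bellman}
\end{equation}
for $x\in[0,b]$ and $y\in[0,b+A]$, and such that the following hold.
\begin{enumerate}
\item The maximizer $\phi(y)$ is unique, the power $\pi(y)\triangleq y-\phi(y)$ lies in $[0,A]$, and $h'$ and $v'$ take values in $[\C'(A),1/2]$.
\item The Markov chain $x_\ell=\phi(x_{\ell-1}+E_\ell)$ has a unique stationary distribution. Let $V_b$ be the mean of $q(x)\triangleq\Var[v(x+E)]$ under it. Then $\C'(A)^2\sigma^2\le V_b\le\sigma^2/4$.
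\item We have $0\le g_\infty-g_b\le cb^{-3/2}$ and $|V_b-V_\infty|\le cb^{-1/4}$.
\end{enumerate}
\end{Proposition}

We fix one such solution. For $b=\infty$, we put $h(x)\triangleq\lambda x$ and $v(y)\triangleq\C(P)+\lambda(y-P)$.

Let $(\mathcal F_\ell)$ be a filtration such that the vector of all harvests in block~$\ell$ is $\mathcal F_\ell$-measurable and independent of $\mathcal F_{\ell-1}$. An \emph{allocation} is an adapted sequence $(x_\ell,p_\ell)$ with
\begin{equation}
x_0=0,\qquad 0\le x_\ell\le b,\qquad p_\ell\ge0,\qquad x_\ell+p_\ell=x_{\ell-1}+E_\ell .
\end{equation}
Allocations of different links always share one filtration. Define
\begin{equation}
\xi_\ell\triangleq v(x_{\ell-1}+E_\ell)-g_b-h(x_{\ell-1}),\qquad
d_\ell\triangleq v(x_{\ell-1}+E_\ell)-\C(p_\ell)-h(x_\ell),
\end{equation}
and $\Xi(t)\triangleq\sum_{\ell\le t}\xi_\ell$. Then $d_\ell\ge0$, and $\Xi$ is a martingale with $|\xi_\ell|\le A/2$. For $b=\infty$ we have $\xi_\ell=\lambda(E_\ell-P)$, whatever the allocation. In all cases,
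\begin{equation}
\sum_{s<\ell\le t}\C(p_\ell)=(t-s)g_b+\Xi(t)-\Xi(s)+h(x_s)-h(x_t)-\sum_{s<\ell\le t}d_\ell. \label{identity}
\end{equation}
For $b<\infty$, the \emph{optimal allocation} $x_\ell=\phi(x_{\ell-1}+E_\ell)$ has $d_\ell=0$. Thus $g_b$ is the best long-run throughput of a causal policy, and $V_b$ is the asymptotic variance per block of that throughput. We write $g_{b,e}$, $V_{b,e}$ and $\Xi_e$ when the link matters.

\section{Main Results}\label{secMain}
Let $\{G_e\}$ be independent standard Brownian motions on $[0,1]$, one for each link.

\subsection{When the network is fixed}
Let $g^*\triangleq\min_S\sum_{e\in\partial S}g_{b,e}$, and call the cuts attaining it \emph{minimum cuts}. For $b<\infty$, define
\begin{equation}
\Lambda\triangleq\max\ \sum_{i=1}^j\ \sum_{e\in\partial S_i}\sqrt{V_{b,e}}\,\bigl(G_e(u_i)-G_e(u_{i-1})\bigr), \label{defNet}
\end{equation}
where the maximum is over $j\ge1$, chains $S_1\subsetneq\cdots\subsetneq S_j$ of minimum cuts, and times $0=u_0\le\cdots\le u_j=1$. For $b=\infty$, define $\Lambda$ in the same way with only $j=1$ allowed.

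\begin{Theorem}\label{thmNet}
Fix the network, the energy distributions, $\varepsilon\in(0,1)$ and $b\in(0,\infty]$. Let $F$ be the cdf of~$\Lambda$. If $B=bL$ and $n\to\infty$ subject to~\eqref{regime}, then
\begin{equation}
\frac1n\ln M^*_{n,\varepsilon}=g^*-\sqrt{\frac Ln}\,\Bigl(F^{-1}(1-\varepsilon)+O(N^{-a})\Bigr).
\end{equation}
\end{Theorem}

\subsection{When the network is a line}
For $\beta\in[0,\infty]$, let $F_{K,\beta}$ be the cdf of
\begin{equation}
\Lambda_{K,\beta}\triangleq\max\ \Bigl\{\sum_{i=1}^j\bigl(G_{k_i}(u_i)-G_{k_i}(u_{i-1})\bigr)-(j-1)\beta\Bigr\}, \label{defLine}
\end{equation}
where the maximum is over $j\ge1$, links $k_1<\cdots<k_j$, and times $0=u_0\le\cdots\le u_j=1$.

\begin{Theorem}\label{thmLine}
Fix the energy distribution and $\varepsilon\in(0,1)$. For the line with $K$ links,
\begin{equation}
\frac1n\ln M^*_{n,\varepsilon}=g_b-\sqrt{\frac{V_bL}{n}}\,\Bigl(F_{K,\beta}^{-1}(1-\varepsilon)+O(N^{-a})\Bigr),
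\qquad \beta\triangleq\frac{B}{\sigma\sqrt{nL}}, \label{eqLine}
\end{equation}
uniformly over $1\le K\le N^a$ and over all $L$ and $B\le\infty$ satisfying~\eqref{regime}.
\end{Theorem}

The following corollaries evaluate~\eqref{eqLine}. Their proofs are in Appendix~\ref{appCor}. The $K\times K$ GUE is the distribution on Hermitian matrices with density proportional to $\exp(-\frac12\operatorname{tr}H^2)$, and $F_{\mathrm{TW}}$ is its Tracy--Widom cdf.

\begin{Corollary}\label{corSmall}
In the setting of Theorem~\ref{thmLine}, suppose that $b\le N^{2/5}$. Then \eqref{eqLine} holds with $F_{K,\beta}$ replaced by the cdf of the largest eigenvalue of the $K\times K$ GUE. If also $K\to\infty$, then
\begin{equation}
\frac1n\ln M^*_{n,\varepsilon}=g_b-\sqrt{\frac{V_bL}{n}}\,\Bigl(2\sqrt K+\frac{F_{\mathrm{TW}}^{-1}(1-\varepsilon)+o(1)}{K^{1/6}}\Bigr).
\end{equation}
\end{Corollary}

\begin{Corollary}\label{corLarge}
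In the setting of Theorem~\ref{thmLine}, suppose that $K\to\infty$ and $K\beta^2\to\infty$. Define $y_n$ by $\frac1n\ln M^*_{n,\varepsilon}=\C(P)-y_n\sqrt{V_\infty L/n}$. Then
\begin{equation}
y_n=(1+o(1))\times
\begin{cases}
\dfrac{\ln(K\beta^2)}{2\beta}&\text{if }\beta/\sqrt{\ln K}\to0,\\[2mm]
\sqrt{\ln K}\,\max\limits_{j\in\mathbb N}\bigl\{\sqrt{2j}-(j-1)\theta\bigr\}&\text{if }\beta/\sqrt{\ln K}\to\theta\in(0,\infty].
\end{cases}
\end{equation}
The last expression equals $\sqrt{2\ln K}$, its value for $B=\infty$, if and only if $\theta\ge2-\sqrt2$.
\end{Corollary}

\subsection{Remarks on Theorems~\ref{thmNet} and~\ref{thmLine}}
\begin{Remark}
A path in~\eqref{defLine} describes successive shortages at links that lie further and further downstream. While data is held up at one link, the later links can fill their batteries. Each new shortage is therefore reduced by one full battery, which explains the term $(j-1)\beta$. The maximizing $j$ in Corollary~\ref{corLarge} counts the links that together cause an error.
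\end{Remark}

\begin{Remark}
For $K=1$ and $B=\infty$, the coefficient of $\sqrt{L/n}$ in~\eqref{eqLine} is $\frac{\sigma}{2(1+P)}\Phi^{-1}(\varepsilon)$. This is the value given by the converse lemma of~\cite{FTO} as $L\to\infty$. The constant $V_\varepsilon^+$ printed in \cite[Th.~1]{FTO} has $2P^2+\E[E^2]$ in place of~$\sigma^2$. It does not follow from that lemma, and for $\varepsilon<1/2$ it is incompatible with~\eqref{eqLine}.
\end{Remark}

\begin{Remark}
Our codes use no feedback, and no link knows the harvest of another. The converse proofs remain valid as written if every link observes all harvests causally. In the settings of the two theorems, such knowledge does not improve the second-order rate.
\end{Remark}

\section{Proof of Theorems~\ref{thmNet} and~\ref{thmLine}}\label{secProof}
From now on we assume~\eqref{regime} and $K\le N^a$. Let $r\triangleq\lceil N^{1/2-\nu/2}\rceil$.

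\begin{Definition}
A \emph{local schedule} is an array of rates $R_{e,\ell}\in\frac1n\mathbb Z\cap[0,\C(A)]$ in which $R_{e,\ell}$ is a function of $E_{e,1},\ldots,E_{e,\ell}$ and of the rates in blocks $1,\ldots,\ell$ of the links entering the tail of~$e$. Its powers are $p_{e,\ell}\triangleq\C^{-1}(R_{e,\ell})$. It is \emph{admissible} if w.h.p., for all $e$ and $0\le s\le t\le N$,
\begin{align}
&\sum_{s<\ell\le t}(p_{e,\ell}-E_{e,\ell})\le b,\qquad\sum_{\ell\le t}(p_{e,\ell}-E_{e,\ell})\le\min\{b/2,N^{2/5}\}, \label{S1}\\
&\sum_{s<\ell\le s+r}R_{e,\ell}\ge c'r\quad\text{whenever }s+r\le N. \label{S2}
\end{align}
\end{Definition}

The next two lemmas reduce coding to power control.

\begin{Lemma}\label{lemAch}
For every admissible local schedule with powers $\mathbf p$ and every~$M$, there is an $(n,M)$-code with error probability at most
\begin{equation}
\Pr\bigl\{\tfrac1L\ln M>\Cut(\mathbf p)-cK^2N^{1/2-\alpha}\bigr\}+c/N.
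\end{equation}
\end{Lemma}

\begin{Lemma}\label{lemConv}
For every $(n,M)$-code there are allocations, one per link, whose powers $\mathbf p$ satisfy
\begin{equation}
\Pr\{\text{no error}\}\le\Pr\bigl\{\tfrac1L\ln M\le\Cut(\mathbf p)+KN^{1/2-\alpha}\bigr\}+c/N.
\end{equation}
\end{Lemma}

To solve the power control problem, we distinguish four cases and define a number $\bar g$ and a random variable $\bar\Lambda$ in each.
\begin{center}
\begin{tabular}{clll}
(a)& fixed network, fixed $b<\infty$ & $\bar g=g^*$ & $\bar\Lambda=\Lambda$\\
(b)& line, $b\le N^{2/5}$ & $\bar g=g_b$ & $\bar\Lambda=\sqrt{V_b}\,\Lambda_{K,0}$\\
(c)& line, $b>N^{2/5}$ & $\bar g=g_\infty$ & $\bar\Lambda=\sqrt{V_\infty}\,\Lambda_{K,\beta}$\\
(d)& fixed network, $b=\infty$ & $\bar g=g^*$ & $\bar\Lambda=\Lambda$
\end{tabular}
\end{center}

\begin{Lemma}\label{lemControl}
The following statements hold in each of the four cases.
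\begin{enumerate}
\item Any allocations, one per link, can be coupled with $\bar\Lambda$ so that $\Cut(\mathbf p)\le N\bar g-\sqrt N\,\bar\Lambda+cKN^{1/2-\alpha}$ with probability at least $1-cKN^{-\alpha}$.
\item Some admissible local schedule can be coupled with $\bar\Lambda$ so that $\Cut(\mathbf p)\ge N\bar g-\sqrt N\,\bar\Lambda-cKN^{1/2-\alpha}$ with probability at least $1-cKN^{-\alpha}$.
\end{enumerate}
\end{Lemma}

We also need two consequences of Gaussian isoperimetry~\cite{Led}. Let $Y$ be the maximum of a continuous Gaussian process on a compact set, not necessarily centered, whose variances are at most~$s^2$. If $F_Y$ is its cdf, then for $z\in\mathbb R$ and $t\ge0$,
\begin{equation}
F_Y^{-1}(\Phi(z+t))\le F_Y^{-1}(\Phi(z))+st,\qquad \Pr\{\pm(Y-\E[Y])\ge st\}\le e^{-t^2/2}. \label{iso}
\end{equation}
This applies to $\bar\Lambda$ with $s\le c$ and to $\Lambda_{K,\beta}$ with $s=1$.

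\begin{IEEEproof}[Proof of Theorems~\ref{thmNet} and~\ref{thmLine}]
Let $\bar F$ be the cdf of $\bar\Lambda$, and write $\frac1L\ln M=N\bar g-\sqrt N\,y$. Note that $K^2N^{-\alpha}\le N^{-a}$. By Lemmas~\ref{lemConv} and~\ref{lemControl}, every $(n,M)$-code is correct with probability at most $\bar F(y+cN^{-a})+cN^{-a}$. By Lemmas~\ref{lemAch} and~\ref{lemControl}, some $(n,M)$-code is correct with probability at least $\bar F(y-cN^{-a})-cN^{-a}$. The first inequality in~\eqref{iso} now gives
\begin{equation}
\frac1n\ln M^*_{n,\varepsilon}=\bar g-N^{-1/2}\bigl(\bar F^{-1}(1-\varepsilon)+O(N^{-a})\bigr). \label{master}
\end{equation}
Cases (a) and (d) are Theorem~\ref{thmNet}.

In case (b), \eqref{eqLine} follows because $|\Lambda_{K,\beta}-\Lambda_{K,0}|\le K\beta\le cKN^{-1/10}$. In case (c), Proposition~\ref{propBellman} shows that $\sqrt N(g_\infty-g_b)$ and $|\sqrt{V_b}-\sqrt{V_\infty}|$ are at most $cN^{-1/10}$. Also $|\Lambda_{K,\beta}|\le2\sum_k\max_u|G_k(u)|$, so $|F_{K,\beta}^{-1}(1-\varepsilon)|\le cK$. Hence \eqref{master} again implies~\eqref{eqLine}.
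\end{IEEEproof}

\section{Proof of Lemma~\ref{lemAch} via Tree Codes and Hashing}\label{secAch}
\subsection{Prerequisites}
For $x,y\in\mathbb R^L$ and $p\ge0$, let $\imath_p(x,y)$ be the logarithm of the ratio of the densities of $\mathcal N(x,I)$ and $\mathcal N(0,(1+p)I)$ at~$y$. If $Z\sim\mathcal N(0,I)$, then
\begin{equation}
\imath_p(x,x+Z)=L\C(p)-\frac{Lp-\|x\|^2}{2(1+p)}+U,\qquad U\triangleq\frac{2\langle x,Z\rangle+p(L-\|Z\|^2)}{2(1+p)}. \label{density}
\end{equation}
Suppose that $\|x\|^2\le Lp$ and $|s|\le1/2$, and put $\mu=sp/(1+p)$. A Gaussian integral gives
\begin{equation*}
\ln\E[e^{sU}]=\frac L2\bigl(\mu-\ln(1+\mu)\bigr)+\frac{s^2\|x\|^2}{2(1+p)^2(1+\mu)}\le s^2L.
\end{equation*}
By Chernoff's bound, any $m\ge1$ independent variables of this form satisfy
\begin{equation}
\Pr\bigl\{|U_1+\cdots+U_m|\ge4\sqrt{mL\ln n}\bigr\}\le2n^{-4}. \label{noise}
\end{equation}

Call $\zeta\in\mathbb R^m$ \emph{flat} if $m-1\le\|\zeta\|^2\le m$ and $|\sum_{i\le j}\zeta_i^2-j|\le5\sqrt m$ for all $j\le m$. A standard Gaussian vector is flat with probability at least $c'/\sqrt m$. Indeed, by Kolmogorov's inequality, all its partial sums deviate by at most $2\sqrt m$ with probability at least $1/2$. After rescaling to squared norm~$m$, they then deviate by at most $4\sqrt m$. This last event depends only on the direction of the vector. It is therefore independent of $\{m-1\le\|\zeta\|^2\le m\}$, which has probability at least $c'/\sqrt m$.

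\subsection{Proof of Lemma~\ref{lemAch}}
Put
\begin{equation*}
m_0\triangleq\lfloor N^{1/2+\nu}\rfloor,\quad J\triangleq\lfloor L/m_0\rfloor,\quad\omega\triangleq30A\sqrt{m_0},\quad\chi\triangleq\omega N^{-3/4-\nu},\quad\delta\triangleq N^{-1/2-\alpha}.
\end{equation*}
We construct a random code. By averaging, some realization of it is at least as good.

\noindent\textbf{Local Clocks and Labels}\\
The links leaving node~$k$ stay silent for $kr$ blocks, and block $kr+\ell$ is their \emph{local block}~$\ell$. The schedule is run on the harvests of the local blocks, with the energy sequences extended beyond block~$N$ for the analysis. By independence across links, this does not change the distribution of~$\mathbf p$.

In local block~$\ell$, link~$e$ sends a \emph{label} $(R,\mathsf u)$, where $R=R_{e,\ell}$ and $\mathsf u\in\{1,\ldots,\lceil e^{(1-\delta)LR}\rceil\}$. The \emph{history} of a node at time~$\ell$ consists of the first $\ell$ labels of all its incoming links. The history of the source is~$W$. The value $\mathsf u$ is a uniformly random function of $R$ and of the history of the tail at time~$\ell$. These hash functions are independent for different $(e,\ell)$.

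\noindent\textbf{Tree Codebook Construction}\\
Divide a block into $J$ pieces whose lengths lie in $[m_0,2m_0)$. For every link and every finite sequence of labels, draw an independent codeword $\sqrt{\hat p}\,\zeta\in\mathbb R^L$. Here $\hat p\triangleq(1-\chi)\C^{-1}(R)$, with $R$ the rate in the last label, and $\zeta$ is standard Gaussian conditioned on every piece being flat. The density of $\zeta$ is at most $n^J$ times the Gaussian density, so
\begin{equation}
\E\bigl[\exp\imath_{\hat p}(\sqrt{\hat p}\,\zeta,y)\bigr]\le n^J\qquad\text{for all }y. \label{wrong}
\end{equation}
In each local block, a link transmits the codeword indexed by all its labels so far. Any symbol that would violate~\eqref{battery} is replaced by~$0$.

\noindent\textbf{Meeting the EH Constraints}\\
We first consider the system in which all labels are decoded correctly. Take an interval of slots after the silent period. Let $\Sigma_E$ be its harvest, and let $\Sigma_p$ be the energy obtained by charging $p_{e,\ell}$ for each of its slots. Whole pieces use no more than their nominal energy, and at most two pieces are cut by the endpoints. So the energy actually used is at most $(1-\chi)\Sigma_p+\omega$.

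The maximum of $\Sigma_p-\Sigma_E$ is attained on an interval of whole blocks. Hence \eqref{S1} gives $\Sigma_p\le\Sigma_E+B$. Since $\chi B\ge\omega$, the energy used is at most $\Sigma_E+B$. If the interval starts with the first local slot, the energy used is at most $\Sigma_E+L\min\{b/2,N^{2/5}\}+\omega$. By Hoeffding's inequality, the silent period w.h.p.\ leaves at least $\min\{B,LrP_e/2\}$ in the battery, and this covers the last two terms. Unrolling the recursion~\eqref{battery} shows that these two families of bounds imply $B_{e,i}\ge0$. Thus w.h.p.\ no symbol is replaced.

\noindent\textbf{Sliding-Window Decoding}\\
Give the label $(R,\mathsf u)$ the weight $(1-\delta)LR+(J+2)\ln n$. The sum of $e^{-\text{weight}}$ over all labels is at most $n^{-J}$.

Suppose that the head of a link has decoded the first $\ell-1$ labels. After local block $\ell+r-1$ of that link, it looks for $r$ further labels whose \emph{score} is at least $3\ln n$. The score is the sum, over the $r$ blocks, of $\imath_{\hat p}(\text{codeword},\text{output})$ minus the weight of the label. The head keeps the first label of such a continuation, and makes an arbitrary choice if there is none. Since the head has a higher number than the tail, this happens before its own local block~$\ell$ begins. The scheme is therefore causal, and every node has decoded $N'\triangleq N-(K+1)r$ labels of each incoming link by the deadline.

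Condition on the harvests, the message and the hash functions. A continuation whose first label is wrong has codewords independent of the outputs. By~\eqref{wrong}, Markov's inequality and the bound on the weights, the probability that any such continuation passes the test is at most $n^{-3}$.

For the true continuation, \eqref{density}, \eqref{noise} and \eqref{S2} show that with probability at least $1-2n^{-4}$, the score is at least
\begin{equation*}
rL\Bigl(c'\delta-c\chi-\frac{c\ln n}{m_0}-4\sqrt{\frac{\ln n}{rL}}\Bigr).
\end{equation*}
Here $\delta=N^{-1/2-\nu/5}$, $\chi\le cN^{-1/2-\nu/2}$ and $rL\ge N^{1+\nu/2}$. So the first term dominates, and the score exceeds $3\ln n$. A union bound over at most $KN$ decisions shows that w.h.p.\ all labels are decoded correctly.

\noindent\textbf{Decoding the Message}\\
A message together with an array of rates determines all labels. A destination outputs a message which, with some array of rates, reproduces its history at time~$N'$. The true message qualifies.

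Condition on the harvests and on $W$, and fix a message $W'\ne W$ and an array of rates. Let $S_\ell$ be the set of nodes whose history at time~$\ell$ under this hypothesis differs from the true one. If the hypothesis reproduces the history of some destination, then $S_1\subseteq\cdots\subseteq S_{N'}$ are cuts. For each $e\in\partial S_\ell$, the two labels agree although the two histories of the tail differ.

Reveal the hash functions in order of $\ell$, and for each $\ell$ in order of the tails. Each such agreement then has conditional probability at most $e^{-(1-\delta)LR_{e,\ell}}$. The last $N-N'$ blocks contribute at most $cK^2r$ to any sum in~\eqref{defCut}. Summing over $W'$, over at most $n^{2KN}$ arrays of rates and over the sequences of cuts, we bound the conditional error probability by
\begin{equation*}
Mn^{2KN}(N+1)^{K+1}\exp\bigl\{-(1-\delta)L\bigl(\Cut(\mathbf p)-cK^2r\bigr)\bigr\}.
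\end{equation*}
Since $\Cut(\mathbf p)\le cKN$ and $L\ge N^{1/2+\nu}$, this is at most $1/n$ whenever $\frac1L\ln M\le\Cut(\mathbf p)-cK^2N^{1/2-\alpha}$ with $c$ large enough. This proves the lemma.

\section{Proof of Lemma~\ref{lemConv} via Moving Cuts}\label{secConv}
Fix a code. Let $\mathcal F_\ell$ be generated by $W$ and by the harvests and noises of the first $\ell$ blocks. Put $x_{e,\ell}\triangleq B_{e,\ell L}/L$ and $p_{e,\ell}\triangleq x_{e,\ell-1}+E_{e,\ell}-x_{e,\ell}$. These are allocations. Write $\mathbf X_{e,\ell}$ and $\mathbf Y_{e,\ell}$ for the input and output of link~$e$ in block~$\ell$. Since $Lp_{e,\ell}$ is the energy transmitted or lost to overflow, we have $\|\mathbf X_{e,\ell}\|^2\le Lp_{e,\ell}\le An$.

\noindent\textbf{Replacing the Outputs on a Moving Cut}\\
Fix a moving cut and a deterministic array $\hat{\mathbf p}$ with entries in $\frac1n\mathbb Z\cap[0,AN+1]$. Consider the modified system in which, for all $\ell$ and $e\in\partial S_\ell$, the output $\mathbf Y_{e,\ell}$ is replaced by an independent $\mathcal N(0,(1+\hat p_{e,\ell})I)$ vector.

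In this system, what a node outside $S_\ell$ receives up to the end of block~$\ell$ is a function of the harvests, the noises and the replacement vectors alone. This follows by induction on the slots. The node lies outside $S_{\ell'}$ for every $\ell'\le\ell$. So in block~$\ell'$, each of its incoming links either has been replaced or has its tail outside~$S_{\ell'}$.

Some destination lies outside $S_N$, and it is correct with probability $1/M$ in the modified system. The log-likelihood ratio of the original system to the modified one is
\begin{equation*}
I\triangleq\sum_{\ell=1}^N\sum_{e\in\partial S_\ell}\imath_{\hat p_{e,\ell}}(\mathbf X_{e,\ell},\mathbf Y_{e,\ell}).
\end{equation*}
Hence $\Pr\{\text{no error},\ I\le\ln M-6KN\ln n\}\le n^{-6KN}$. There are at most $n^{5KN}$ choices of the moving cut and of~$\hat{\mathbf p}$. Outside an event of probability $1/n$, correct decoding therefore implies
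\begin{equation}
\ln M<I+6KN\ln n\qquad\text{for all these choices simultaneously.} \label{allcuts}
\end{equation}

\noindent\textbf{Evaluating the Likelihood Ratio}\\
We may now choose $\hat p_{e,\ell}=\lceil np_{e,\ell}\rceil/n$, together with a moving cut that attains $\Cut(\mathbf p)$. Since the network is acyclic, the inputs and powers of a link are independent of the noise on that link. So \eqref{noise} applies conditionally on them. W.h.p., the sum of the terms $U$ over any interval of blocks of any link is at most $4\sqrt{n\ln n}$. Then \eqref{density} gives
\begin{equation*}
I\le L\,\Cut(\mathbf p)+K+4K\sqrt{n\ln n}.
\end{equation*}
Together with~\eqref{allcuts} and $L\ge N^{1/2+\nu}$, this proves the lemma.

\section{Proof of Lemma~\ref{lemControl} via Online Power Control}\label{secControl}
\subsection{Prerequisites}
For a finite battery, the martingale $\Xi_e$ depends on the allocation, and the allocations of different links can be dependent. The next lemma shows that this freedom cannot be exploited without a large loss of throughput. It is proved in Appendix~\ref{appBM}.

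\begin{Lemma}\label{lemBM}
Let $b\le N^{2/5}$ or $b=\infty$. Any allocations, one per link, can be coupled with independent standard Brownian motions $G_e$ so that the following holds with probability at least $1-cKN^{-\alpha}$. Every link $e$ satisfies
\begin{equation}
\sup_{u\in[0,1]}\bigl|\Xi_e(\lfloor uN\rfloor)+\sqrt{NV_{b,e}}\,G_e(u)\bigr|\le N^{1/2-\alpha}, \label{couple}
\end{equation}
unless $b<\infty$ and $\sum_{\ell\le N}d_{e,\ell}>N^{3/5}$.
\end{Lemma}

In case (c) we regard every allocation as an allocation for an infinite battery, so that $h(x)=\lambda x$ and $\xi_{k,\ell}=\lambda(E_{k,\ell}-P)$. We define
\begin{equation}
\Gamma_k(t)\triangleq\min\Bigl\{\sum_{i=1}^j\bigl(\Xi_{k_i}(t_i)-\Xi_{k_i}(t_{i-1})\bigr)+(j-1)\lambda b\Bigr\}, \label{defGamma}
\end{equation}
where the minimum is over $j\ge1$, $k_1<\cdots<k_j\le k$ and integers $0=t_0\le\cdots\le t_j=t$, and we put $\Gamma\triangleq\Gamma_K(N)$. Note that $\lambda b=\beta\sqrt{NV_\infty}$.

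In cases (a) and (b), let $\Gamma$ be the minimum of $\sum_\ell\sum_{e\in\partial S_\ell}\xi_{e,\ell}$ over moving cuts that consist of minimum cuts. (The minimum cuts of the line are the sets $\{1,\ldots,k\}$.) In case (d), restrict this minimum to constant sequences.

In all four cases, if \eqref{couple} holds for every link that leaves a minimum cut, then
\begin{equation}
|\Gamma+\sqrt N\,\bar\Lambda|\le2KN^{1/2-\alpha}. \label{GammaLambda}
\end{equation}
Finally, by Azuma's inequality, w.h.p.
\begin{equation}
|\Xi_e(t)-\Xi_e(s)|\le c\sqrt{(t-s)\ln N}\qquad\text{for all $e$ and $s\le t\le N$}. \label{azuma}
\end{equation}

\subsection{Proof of the upper bound}
Apply~\eqref{identity} to each link over the interval during which it is cut, along the moving cut that defines~$\Gamma$. We have $h\ge0$, $d_\ell\ge0$ and $h(x_0)=0$. Moreover, $h(x_s)\le b/2$ in cases (a) and (b), and $h(x_s)\le\lambda b$ in case~(c). Therefore
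\begin{equation*}
\Cut(\mathbf p)\le N\bar g+\Gamma+KN^{2/5}.
\end{equation*}
Lemma~\ref{lemBM} and~\eqref{GammaLambda} now give the claim, unless some link leaving a minimum cut has $\sum_\ell d_{e,\ell}>N^{3/5}$.

In that event, hold this minimum cut fixed. Then \eqref{identity} and~\eqref{azuma} give $\Cut(\mathbf p)\le N\bar g+cK\sqrt{N\ln N}-N^{3/5}$. Since $\bar\Lambda\le cK\sqrt{\ln N}$ w.h.p., the claim holds here too.

\subsection{Proof of the lower bound}
Put $\eta\triangleq N^{-1/3}$ and $w\triangleq N^{3/8}$. In each case we construct an admissible local schedule such that w.h.p.
\begin{equation}
\Cut(\mathbf p)\ge N\bar g+\Gamma-cKN^{2/5}, \label{goal}
\end{equation}
where $\Gamma$ is formed from the optimal allocations in cases (a) and~(b). Lemma~\ref{lemBM} and~\eqref{GammaLambda} then finish the proof.

On the line it suffices to consider cuts of the form $\{1,\ldots,k\}$. Replacing each $S_\ell$ by the largest such set that it contains preserves monotonicity and shrinks $\partial S_\ell$.

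\noindent\textbf{Case (b): The Line with Small Batteries}\\
Let $R_{e,\ell}$ be the rate of the optimal allocation, rounded down to $\frac1n\mathbb Z$. Condition~\eqref{S1} holds because rounding only lowers the power. By~\eqref{identity},
\begin{equation}
\sum_{s<\ell\le t}R_{e,\ell}\ge(t-s)g_{b,e}+\Xi_e(t)-\Xi_e(s)-b/2-1. \label{smallrate}
\end{equation}
Together with~\eqref{azuma}, $g_b\ge\E[\C(E)]$ and $b\le N^{2/5}$, this gives~\eqref{S2}. Summing~\eqref{smallrate} along a moving cut gives~\eqref{goal}.

\noindent\textbf{Case (c): The Line with Large Batteries}\\
Choose $R^\pm\in\frac1n\mathbb Z$ with $\eta\le\pm(R^\pm-\C(P))\le2\eta$. The corresponding powers $p^\pm$ satisfy $\pm(p^\pm-P)\ge2\eta$. Link~$k$ keeps a counter
\begin{equation*}
z_{k,0}=w,\qquad z_{k,\ell}=\min\{z_{k,\ell-1}+E_{k,\ell}-p_{k,\ell},\,b\}.
\end{equation*}
Its \emph{ceiling} in block~$\ell$ is $R^+$ if $z_{k,\ell-1}\ge w$, and $R^-$ otherwise. Let $D_k(t)\triangleq\sum_{\ell\le t}R_{k,\ell}$. Link~$1$ always uses its ceiling. For $k\ge2$, the rate $R_{k,\ell}$ is the smaller of the ceiling and the backlog $D_{k-1}(\ell)-D_k(\ell-1)$.

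By induction, $D_k\le D_{k-1}$ and $R^-\le R_{k,\ell}\le R^+$. The first fact gives $\Cut(\mathbf p)\ge D_K(N)$ by telescoping. The second gives~\eqref{S2} and
\begin{equation}
R_{k,\ell}\ge\C(P)+\lambda(p_{k,\ell}-P)-c\eta^2. \label{linear}
\end{equation}
By Hoeffding's inequality and $\eta w=N^{1/24}$, w.h.p.
\begin{equation}
\Bigl|\sum_{s<\ell\le t}(E_{k,\ell}-P)\Bigr|\le\eta(t-s)+w/2\qquad\text{for all $k$ and $s\le t\le N$}. \label{good}
\end{equation}
We work on this event. While a counter is below~$w$, the power is~$p^-$. Hence $z_{k,t}\ge w-A-w/2\ge0$ for all~$t$, which gives~\eqref{S1}.

Let $\tilde D_k(t)\triangleq D_k(t)-t\C(P)$. We prove by induction on $k$ that, for a large enough constant $c_0$,
\begin{equation}
\tilde D_k(t)\ge\Gamma_k(t)-kc_0w\qquad\text{for all }t\le N. \label{induction}
\end{equation}
This implies~\eqref{goal}. Given $t$, let $s\le t$ be the last time with $D_k(s)=D_{k-1}(s)$, and let $s=0$ if $k=1$. Link~$k$ uses its ceiling throughout $(s,t]$.

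Call $t$ \emph{fast} if $k\ge2$ and this ceiling is always~$R^+$. Extending the last segment of a path in~\eqref{defGamma} and using~\eqref{good} gives $\Gamma_{k-1}(t)\le\Gamma_{k-1}(s)+\eta(t-s)+w$. So at a fast time,
\begin{equation}
\tilde D_k(t)\ge\tilde D_{k-1}(s)+\eta(t-s)\ge\Gamma_{k-1}(t)-(k-1)c_0w-w. \label{fast}
\end{equation}
As $\Gamma_k\le\Gamma_{k-1}$, this proves~\eqref{induction} at fast times.

Suppose that $t$ is not fast. Then the link has used the power $p^+$ ever since a time at which its counter was at most $w+A$. By~\eqref{good}, $z_{k,t}\le2w<b$. In particular, every time at which the counter equals $b$ is fast.

Let $s'<t$ be the last time with $z_{k,s'}=b$, and let $s'=0$ if there is none. The counter does not overflow in $(s',t]$. So \eqref{linear} and $N\eta^2\le w$ give
\begin{equation*}
\tilde D_k(t)\ge\tilde D_k(s')+\Xi_k(t)-\Xi_k(s')+\lambda z_{k,s'}-cw .
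\end{equation*}
If $s'=0$, the right side is at least $\Xi_k(t)-cw\ge\Gamma_k(t)-cw$. Otherwise we apply~\eqref{fast} at time $s'$ and use
\begin{equation*}
\Gamma_{k-1}(s')+\lambda b+\Xi_k(t)-\Xi_k(s')\ge\Gamma_k(t).
\end{equation*}
Either way, \eqref{induction} holds with $c_0=c+1$.

\noindent\textbf{Cases (a) and (d): The Schedules for a Fixed Network}\\
Let $\kappa_e$ be $g_{b,e}$ times the number of the tail of~$e$. In case (a), use the schedule of case (b) and put $f\equiv0$.

In case (d), put $f(\ell)\triangleq\eta\min\{\ell,N-\ell\}$. Each link first computes the powers $p^0_{e,\ell}$ that link~$1$ would use in case (c), for its own energy distribution and harvests. As shown there, w.h.p.\ the counter stays in $[0,2w]$. The link then uses the rate of the power
\begin{equation*}
p^0_{e,\ell}-\kappa_e\bigl(f(\ell)-f(\ell-1)\bigr)/\C'(P_e),
\end{equation*}
rounded down to $\frac1n\mathbb Z$. Thus it builds a reserve during the first half of the transmission and spends it during the second half. The schedule is admissible because $f\ge0$ and all powers are $P_e+O(\eta)$.

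In both cases, w.h.p., for all $e$ and $s\le t\le N$,
\begin{equation*}
\sum_{s<\ell\le t}R_{e,\ell}\ge(t-s)g_{b,e}+\Xi_e(t)-\Xi_e(s)-\kappa_e\bigl(f(t)-f(s)\bigr)-cw .
\end{equation*}
This is~\eqref{smallrate} in case (a), and it follows from the linearization~\eqref{linear} in case~(d). Hence $\Cut(\mathbf p)\ge\min\Psi-cw$, where the minimum is over moving cuts and
\begin{equation*}
\Psi\triangleq\sum_{\ell=1}^N\sum_{e\in\partial S_\ell}\bigl[g_{b,e}+\xi_{e,\ell}-\kappa_e\bigl(f(\ell)-f(\ell-1)\bigr)\bigr].
\end{equation*}

\noindent\textbf{Discarding Cuts That Are Not Minimum}\\
Suppose that $m$ of the $S_\ell$ are not minimum cuts. Replace each of them by the latest preceding minimum cut of the sequence, or by the first one if none precedes. If $m=N$, use any fixed minimum cut. The result is a moving cut.

The deterministic part of $\Psi$ drops by at least $c'm$. A moving cut takes at most $K+1$ values, so by~\eqref{azuma} the martingale part changes by at most $c\sqrt{m\ln N}$. Since $c\sqrt{m\ln N}-c'm\le c\ln N$, restricting to minimum cuts raises $\min\Psi$ by at most $c\ln N$. This proves~\eqref{goal} in case~(a).

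\noindent\textbf{Preventing the Cut from Moving in Case (d)}\\
Let $\kappa(S)\triangleq\sum_{e\in\partial S}\kappa_e$. We claim that $\kappa(S')>\kappa(S)$ whenever $S\subseteq S'$ are minimum cuts with $\partial S\ne\partial S'$.

Take a maximum flow, with capacities $g_{b,e}>0$, from the source to a destination outside~$S'$, and decompose it into paths. The flow saturates $\partial S$ and $\partial S'$, and each path leaves each of the two sets exactly once. So $\kappa(S)$ is the sum over paths of the flow times the number of the last node of the path in~$S$. No path leaves $S'$ earlier than~$S$, and some path leaves it strictly later. This proves the claim.

Summation by parts shows that the terms with $f$ contribute $\sum_{\ell<N}f(\ell)(\kappa(S_{\ell+1})-\kappa(S_\ell))$ to~$\Psi$. Let $m$ be the largest value of $\min\{\ell,N-\ell\}$ with $\partial S_\ell\ne\partial S_{\ell+1}$, and let $m=0$ if there is no such~$\ell$. By the claim, the contribution is at least $c'\eta m$.

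The set $\partial S_\ell$ is constant for $m<\ell\le N-m$. By~\eqref{azuma}, the martingale part of $\Psi$ is therefore at least $\Gamma-c\sqrt{m\ln N}$. It follows that $\Psi\ge Ng^*+\Gamma-c\eta^{-1}\ln N$. This proves~\eqref{goal} in case (d) and completes the proof of Lemma~\ref{lemControl}.

\section{Concluding Remarks and Future Work}\label{secEnd}
In the regime~\eqref{regime}, the size of the batteries decides whether energy shortages at different links add up. On a line they add up fully when $B$ is proportional to~$L$, which gives the random-matrix law. With infinite batteries, only the link with the smallest total harvest matters.

Three questions are left open. First, coherence times $L\le n^{1/3}$ are not covered. There the cost of decoding at the relays in our scheme is no longer negligible compared with $\sqrt{nL}$. Second, for networks other than the line we have not treated batteries of order $\sqrt{nL}$, where parallel links may need to coordinate their charging. Third, the exponent $a$ is very small and has not been optimized, so the results for growing $K$ are asymptotic statements only.

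\appendices
\section{Proof of Proposition~\ref{propBellman}}\label{appBellman}
Constants in this appendix depend only on the distribution of $E$ and on~$A$. Put $\psi(x)\triangleq\min\{x^2,|x|\}$, so that $|x|\le\psi(x)+\sqrt{\psi(x)}$.

\noindent\textbf{Existence}\\
Let $\mathcal H$ be the set of concave functions on $[0,b]$ that vanish at $0$ and have slopes in $[\C'(A),1/2]$. It is convex, and compact in the uniform norm. For $h\in\mathcal H$, define $v$ by~\eqref{bellman}. Then $v$ is concave. The maximizer $\phi$ is unique, and hence continuous, because $\C$ is strictly concave.

Extend $\C$ to $(-1,\infty)$ by its formula. Its slope exceeds $1/2$ on $(-1,0)$, so relaxing $z\le y$ to $z<y+1$ does not change the maximum. The envelope theorem thus gives $v'(y)=\C'(\pi(y))$. If $\pi(y)>A$ and $y\le b+A$, then $\phi(y)<b$, and increasing $z$ would improve the objective. Hence $\pi\le A$.

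It follows that the continuous map $h\mapsto\E[v(\cdot+E)]-\E[v(E)]$ sends $\mathcal H$ into itself. Schauder's theorem provides a fixed point. It solves~\eqref{bellman} with $g_b=\E[v(E)]\ge\E[\C(E)]$, and it satisfies
\begin{equation}
h'(x)=\E[\C'(\pi(x+E))],\qquad
\C'(\pi(y))\begin{cases}\le h'(\phi(y))&\text{if }\phi(y)>0,\\ \ge h'(\phi(y))&\text{if }\phi(y)<b.\end{cases} \label{foc}
\end{equation}

The function $\pi$ is nondecreasing because $v$ is concave. If $y<y'$ and $\phi(y')<\phi(y)$, then $\pi(y')>\pi(y)$, whereas \eqref{foc} gives $\C'(\pi(y))\le\C'(\pi(y'))$. This is impossible, so $\phi$ is nondecreasing too. Therefore $\phi$ is $1$-Lipschitz.

With $E'$ an independent copy of $E$, we have $q(x)=\frac12\E[(v(x+E)-v(x+E'))^2]$. Hence $q$ is $c$-Lipschitz and lies between $\C'(A)^2\sigma^2$ and $\sigma^2/4$.

\noindent\textbf{The Battery Empties in Polynomial Time}\\
Start the chain $x_\ell=\phi(x_{\ell-1}+E_\ell)$ anywhere, and let $p_\ell=\pi(x_{\ell-1}+E_\ell)$. Let $\tau$ be the first $\ell\ge1$ with $x_\ell=0$. We claim that $\Pr\{\tau>T\}\le1/2$ for some integer $T\le c(1+b)^6$.

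By~\eqref{foc}, $\mu_\ell\triangleq\C'(p_{\min\{\ell,\tau\}})$ is a submartingale with values in $[0,1/2]$. Hence $\E[(\mu_t-\mu_s)^2]\le\E[\mu_t^2]-\E[\mu_s^2]$ for $s\le t$. Among the $m^2$ consecutive windows of length $m$ that follow time~$1$, there is therefore one, say $(s,s+m]$, throughout which $\E|\mu_t-\mu_s|\le1/(2m)$.

On the event $\{\tau>m^3+1\}$, conservation of energy gives
\begin{equation*}
\Bigl|\sum_{s<t\le s+m}E_t-mp_s\Bigr|\le b+2(1+A)^2\sum_{s<t\le s+m}|\mu_t-\mu_s| .
\end{equation*}
By Markov's inequality, the last term exceeds $4(1+A)^2$ with probability at most $1/4$. The sum of harvests is independent of~$p_s$. By the Berry--Esseen theorem, it lies within $b+4(1+A)^2$ of $mp_s$ with probability at most $c(1+b)/\sqrt m$. Taking $m$ to be a large multiple of $(1+b)^2$ proves the claim.

Two copies of the chain driven by the same harvests stay ordered and never move apart. They merge when the upper one reaches~$0$. So the transition operator $\Pi$ satisfies
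\begin{equation}
\operatorname{Lip}(\Pi^t\varphi)\le2^{-\lfloor t/T\rfloor}\operatorname{Lip}(\varphi) \label{contract}
\end{equation}
for every Lipschitz function~$\varphi$. This gives a unique stationary distribution, and $\Pi^tq\to V_b$ uniformly.

\noindent\textbf{The Throughput for Large Batteries}\\
Taking expectations in~\eqref{identity} for the optimal allocation and using Jensen's inequality gives $g_b\le\C(P)$.

Let $\Delta\triangleq h'-\lambda$, which is nonincreasing and bounded by $1/2$ in absolute value. For $x\in[A,b-A]$, choose $p\in[0,A]$ with $\C'(p)=h'(x)$, and use $z=x+E-p$ in~\eqref{bellman}. Since
\begin{equation*}
h(z)\ge h(x)+h'(x)(E-p)-A\bigl(\Delta(x-A)-\Delta(x+A)\bigr)
\end{equation*}
and $\C(p)+\C'(p)(P-p)\ge\C(P)+c'\Delta(x)^2$, we obtain
\begin{equation}
\C(P)-g_b+c'\Delta(x)^2\le A\bigl(\Delta(x-A)-\Delta(x+A)\bigr). \label{riccati}
\end{equation}
The right side telescopes under integration, so $\int_0^b\Delta^2\le c$. By monotonicity,
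\begin{equation}
|\Delta(x)|\le c/\sqrt{\min\{x,b-x\}}. \label{slope}
\end{equation}
For $b\ge12A$, integrating~\eqref{riccati} over $[b/3,2b/3]$ and using~\eqref{slope} gives $\C(P)-g_b\le cb^{-3/2}$. For smaller $b$ this bound is trivial.

\noindent\textbf{The Variance for Large Batteries}\\
Consider any horizon $N$ and any allocation with $\sum_{\ell\le N}d_\ell\le H$, where $H$ is deterministic. Put $\rho\triangleq b^{-3/2}+(b+H)/N$. We show that
\begin{equation}
\frac1N\sum_{\ell\le N}\E|q(x_{\ell-1})-V_\infty|\le c\rho^{1/6}. \label{largevar}
\end{equation}
Taking the optimal allocation and $N\to\infty$ then gives $|V_b-V_\infty|\le cb^{-1/4}$.

We may assume $\rho<1$. We have $\C(p)\le\C(P)+\lambda(p-P)-c'\psi(p-P)$ for all $p\ge0$, and $\sum_\ell\E[p_\ell]\le NP$. On the other hand, \eqref{identity} gives $\sum_\ell\E[\C(p_\ell)]\ge Ng_b-b/2-H$. Hence $\sum_\ell\E[\psi(p_\ell-P)]\le cN\rho$, and so
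\begin{equation*}
\sum_{\ell\le N}\E|p_\ell-P|\le cN\sqrt\rho .
\end{equation*}

Put $D\triangleq2A\rho^{-1/3}$. Choose a convex function $\Upsilon$ with $|\Upsilon'|\le3$ and $\Upsilon''=(\mathbf 1_{[-D,2D]}+\mathbf 1_{[b-2D,b+D]})/D$. Since $x_\ell=x_{\ell-1}+(E_\ell-P)-(p_\ell-P)$,
\begin{equation*}
\E[\Upsilon(x_\ell)-\Upsilon(x_{\ell-1})]\ge\frac{\sigma^2}{2D}\Pr\{x_{\ell-1}\notin[D,b-D]\}-3\,\E|p_\ell-P| .
\end{equation*}
Summing over $\ell$ shows that the expected fraction of blocks with $x_{\ell-1}\notin[D,b-D]$ is at most $cD(b/N+\sqrt\rho)\le c\rho^{1/6}$.

If $x\in[D,b-D]$ and $y\in[x,x+A]$, then $\phi(y)\in[D/2,b-D/2]$. By~\eqref{foc} and~\eqref{slope}, $|v'(y)-\lambda|\le c/\sqrt D$. Thus $|q(x)-V_\infty|\le c\rho^{1/6}$ for such~$x$, and \eqref{largevar} follows.

\section{Proof of Lemma~\ref{lemBM}}\label{appBM}
\noindent\textbf{The Accumulated Variance Is Nearly Deterministic}\\
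Let $b\le N^{2/5}$. Modify each allocation so that it follows $\phi$ from the first block at which the running sum of the $d_\ell$ would exceed $N^{3/5}$. The result is an allocation with $\sum_\ell d_\ell\le N^{3/5}$. It equals the original one unless the exception in the lemma occurs. So it suffices to prove~\eqref{couple} for the modified allocations. We first show that they satisfy
\begin{equation}
\E\Bigl[\max_{t\le N}\Bigl|\sum_{\ell\le t}\bigl(q(x_{\ell-1})-V_b\bigr)\Bigr|\Bigr]\le cN^{1-1/160}. \label{qv}
\end{equation}
If $b\ge N^{1/40}$, this follows from~\eqref{largevar} with $\rho\le3N^{-3/80}$ and from $|V_b-V_\infty|\le cb^{-1/4}$.

Let $b<N^{1/40}$, and put $\tilde x_\ell\triangleq\phi(x_{\ell-1}+E_\ell)$. The objective in~\eqref{bellman} is concave, and it is uniformly strongly concave within distance $1$ of its maximizer because $\pi\le A$. Hence $d_\ell\ge c'\psi(x_\ell-\tilde x_\ell)$. By the Cauchy--Schwarz inequality, $\sum_\ell|x_\ell-\tilde x_\ell|\le cN^{4/5}$.

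By~\eqref{contract}, the function $Q\triangleq\sum_{t\ge0}(\Pi^tq-V_b)$ is $c(1+b)^6$-Lipschitz and solves $Q-\Pi Q=q-V_b$. Therefore
\begin{equation*}
q(x_{\ell-1})-V_b=[Q(x_{\ell-1})-Q(x_\ell)]+[Q(x_\ell)-Q(\tilde x_\ell)]+[Q(\tilde x_\ell)-\Pi Q(x_{\ell-1})].
\end{equation*}
The first bracket telescopes. The third is a martingale difference bounded by $A\operatorname{Lip}(Q)$. By Doob's inequality, the left side of~\eqref{qv} is at most $c(1+b)^6(b+N^{4/5}+\sqrt N)\le cN^{19/20}$.

For $b=\infty$, \eqref{qv} is trivial because $q\equiv V_\infty$.

\noindent\textbf{Embedding in Independent Brownian Motions}\\
We use two classical results~\cite{RY}. By Skorokhod's embedding, a bounded centered variable $\xi$ has the law of a Brownian motion at a stopping time whose mean is $\E[\xi^2]$ and whose second moment is at most $c\,\E[\xi^4]$. By Knight's theorem, continuous martingales with zero cross-variations and unbounded quadratic variations become independent Brownian motions when each is timed by its own quadratic variation.

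Given the battery levels and increments of all links before block~$\ell$, the variables $\xi_{e,\ell}$ are independent across~$e$, with variances $q(x_{e,\ell-1})$. So we can generate the process block by block as follows. For each link in turn, run a fresh Brownian motion until it embeds $\xi_{e,\ell}$. Then draw the new battery levels from their conditional distribution.

Concatenate the pieces belonging to link~$e$, and continue with an independent Brownian motion after block~$N$. Only one link moves at a time before that, so Knight's theorem shows that the resulting processes $\tilde G_e$ are independent standard Brownian motions. The pairs $(x_{e,\ell},\xi_{e,\ell})$ have their original joint law, so this construction defines a coupling with the given allocations.

We have $\Xi_e(t)=\tilde G_e(T_{e,t})$, where $T_{e,t}$ is the total length of the first $t$ pieces. The process $T_{e,t}-\sum_{\ell\le t}q(x_{e,\ell-1})$ is a martingale whose increments have bounded second moments. By~\eqref{qv} and the inequalities of Doob and Markov, with probability at least $1-cKN^{-1/320}$,
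\begin{equation*}
\max_{e,\,t\le N}|T_{e,t}-V_{b,e}\,t|\le N^{1-1/320}.
\end{equation*}
W.h.p., every $\tilde G_e$ varies by at most $c\sqrt{N^{1-1/320}\ln N}\le N^{1/2-1/800}$ over all subintervals of $[0,cN]$ of length $2N^{1-1/320}$. Thus \eqref{couple} holds with $G_e(u)\triangleq-\tilde G_e(NV_{b,e}u)/\sqrt{NV_{b,e}}$.

\section{Proofs of Corollaries~\ref{corSmall} and~\ref{corLarge}}\label{appCor}
We use the following known facts. The variable $\Lambda_{K,0}$ has the law of the largest eigenvalue of the $K\times K$ GUE \cite{Bar,GTW}. Its mean is at most $c\sqrt K$, and $K^{1/6}(\Lambda_{K,0}-2\sqrt K)$ converges in distribution to $F_{\mathrm{TW}}$, which is continuous and strictly increasing \cite{TW,AGZ}. Corollary~\ref{corSmall} follows from these facts and from~\eqref{master} in case~(b).

Under the assumptions of Corollary~\ref{corLarge}, we have $b=\beta\sigma\sqrt N\ge\sqrt{N/K}>N^{2/5}$. So \eqref{master} in case (c) gives $y_n=F_{K,\beta}^{-1}(1-\varepsilon)+o(1)$.

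For a fixed set of $j$ links, the maximum of the sum in~\eqref{defLine} has the law of $\Lambda_{j,0}$. There are at most $(eK/j)^j$ such sets. By~\eqref{iso} and a union bound over the sets and over~$j$,
\begin{equation}
y_n\le\max_{1\le j\le K}\Bigl\{\sqrt{2j\ln(K/j)}+c\sqrt j-(j-1)\beta\Bigr\}+c. \label{up}
\end{equation}

For a lower bound, split the links into $j$ consecutive groups of at least $\lfloor K/j\rfloor$ links, and split $[0,1]$ into $j$ equal intervals. In the $i$th interval, use the link of the $i$th group with the largest increment. The expected maximum of $m$ independent standard normal variables is $(1+o(1))\sqrt{2\ln m}$. So, by~\eqref{iso}, whenever $K/j\to\infty$,
\begin{equation}
y_n\ge(1-o(1))\sqrt{2j\ln(K/j)}-(j-1)\beta-c. \label{low}
\end{equation}

Suppose that $\beta/\sqrt{\ln K}\to0$, and put $x=K\beta^2$. Then $\beta+c=o(\beta^{-1}\ln x)$. With $z=j\beta^2$, the expression maximized in~\eqref{up} equals
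\begin{equation*}
\beta+\beta^{-1}\bigl(\sqrt{2z\ln(x/z)}+c\sqrt z-z\bigr).
\end{equation*}
The term in parentheses is at most $(\sqrt{2\ln x}+c)^2/4$ for $z\ge1$, and at most $c\sqrt{\ln x}$ for $z<1$. Hence $y_n\le(1+o(1))(\ln x)/(2\beta)$. Taking $j=\lceil(\ln x)/(2\beta^2)\rceil$ in~\eqref{low} gives the matching lower bound.

Suppose that $\beta/\sqrt{\ln K}\to\theta>0$. Then the maximizer in~\eqref{up} stays bounded, and \eqref{up} and~\eqref{low} give the second formula. Finally, the ratio $(\sqrt{2j}-\sqrt2)/(j-1)=\sqrt2/(\sqrt j+1)$ is largest over $j\ge2$ at $j=2$, where it equals $2-\sqrt2$. So $j=1$ is optimal if and only if $\theta\ge2-\sqrt2$.

\end{document}
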